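\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathcal T}
\newcommand{\C}{\mathcal C}
\newcommand{\Ho}{\mathcal H}

\title[Transforming unobserved individual hazards]{Transforming unobserved individual hazards in conditionally Markov event history models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Unobserved heterogeneity gives population hazards a built-in selection effect, and it confounds observational studies. We ask whether the individual hazards can be recovered. Each subject follows a finite-state Markov process with its own unobserved, positive and continuous hazard functions, whose distribution is arbitrary apart from a tail condition. If a treatment can be switched on and off and the outcome is recurrent, then one exactly timed history per subject identifies the joint law of the treated and untreated hazard functions, however these are related to the switching hazards. For bounded H\"older classes of hazards bounded away from zero, we find minimax rates for nonconstant parameters that solve analytic differential equations driven by the two cumulative hazards. The law of such a parameter has Wasserstein rate $\log\log n/\log n$. For linear equations, which cover counterfactual survival and restricted mean survival, the mean has rate $n^{-(\kappa+o(1))/\log\log n}$ with an explicit $\kappa$. For general multi-state models whose log-hazards have uniformly bounded $p$-variation on bounded intervals, $p<2$, we characterize everything that is identified. If, in addition, follow-up is unlimited and each subject's hazards are bounded away from zero and infinity, the law of all the hazards is identified exactly when every state can be reached from every other. This fails for each $p>2$.
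\end{abstract}
\maketitle

\section{Outline}

The hazard that we estimate from a sample is an average over the subjects who are currently at risk. When subjects differ in unobserved ways, this group is selected by its own past, and hazard contrasts lose their causal meaning \cite{hernan,acr}. Ryalen, Stensrud and R{\o}ysland \cite{rsr} respond by transforming cumulative hazard estimates to other scales through differential equations. In a randomized trial this gives causal parameters for the population. It does not describe individual subjects, and it does not help when the heterogeneity also influences who is treated. For both purposes we would like to apply the differential equation to each subject's own cumulative hazards, and take averages afterwards.

Known ways of recovering individual hazards put structure on the heterogeneity. The classical results use a frailty that is multiplicative and constant in time \cite{er,honore,avdb}. Later work relaxes the multiplicative form for types that are fixed across spells \cite{evdokimov,abs}, or lets the frailty evolve as a L\'evy process \cite{botosaru}. Finite mixtures of homogeneous Markov processes are treated in \cite{fs}. The self-controlled case series multiplies a constant for each subject by common effects of age and treatment \cite{fw}. In nonseparable panel models with a fixed number of periods, average effects can in general only be bounded \cite{cfhn}.

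Here we give every subject its own hazard \emph{functions}. We assume no proportionality, stationarity, instrument or ignorability. Nevertheless, the joint law of the treated and untreated hazards of a recurrent outcome is identified when treatment can be started and stopped, provided that the hazards are positive, continuous and light-tailed (Theorem \ref{thm:cycle}). Under bounds and H\"older conditions we construct estimators and determine minimax rates. For means of linear transformations we obtain the exact constant in the exponent (Theorem \ref{thm:rate}). Under a restriction on the roughness of the hazards, we also settle the identification question for every finite multi-state model (Theorems \ref{thm:all} and \ref{thm:long}).

The quantities that turn out to be identified are known in another role. Conforti and L\'eonard \cite{cl} show that they characterize the bridges of a single Markov process, and read them off from short-time expansions. Our contribution is that their entire distribution survives mixing over subjects. For a model with one state, this reduces to the classical fact that a Cox process determines the law of its intensity \cite{kallenberg}. The estimators combine Chebyshev approximation and moment matching, as in \cite{lns,wy}, with Smolyak's sparse combination of resolutions \cite{smolyak,hnt}.

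There are two main limitations. The model is Markov given the subject's hazards, so past events act only through the current state; Remark \ref{rem:feedback} relaxes this in part. Also, the optimal rates are slower than every power of $n$. Our lower bounds show that this is unavoidable without further assumptions.

\section{Parameters}\label{sec:par}

There are finitely many states and event types. An event of type $e$ leads from state $e^-$ to state $e^+$. We allow $e^-=e^+$, which represents a recurrent event. The resulting directed graph is assumed to be connected when directions are ignored.

A subject has an initial state $Y_0$ and hazards $\alpha=(\alpha_e)$, which are positive continuous functions on $[0,\T]$. The law $\mu$ of $(Y_0,\alpha)$ is called the \emph{population}. Given $(Y_0,\alpha)$, the subject follows the Markov process with hazards $\alpha$. We observe its history $Y$, that is, the initial state and the times and types of all events. The right-continuous state at time $t$ is $Y_t$. We never observe $\alpha$. A feature of $\mu$ is \emph{identified} under given conditions if it is the same for any two populations that satisfy them and give the same law of $Y$.

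Write $A_e(t)=\int_0^t\alpha_e(u)du$. The Nelson--Aalen estimator targets the integral of $E[\alpha_e(u)\mid Y_u=e^-]$, and the conditioning is the selection effect. We are instead interested in the law and the mean of the solution to
\begin{equation}\label{eq:ode}
X_t=X_0+\int_0^tF_*(X_u)\,du+\sum_e\int_0^tF_e(X_u)\,dA_e(u),
\end{equation}
where $X_0$ is fixed and a unique solution is assumed to exist. These are the equations of \cite{rsr}, now driven by individual cumulative hazards.

\subsection{Recurrent events under on--off treatment}
The \emph{treatment model} has the states $0$ (untreated) and $1$ (treated). Treatment starts with hazard $a$ and stops with hazard $b$. An outcome event occurs with hazard $\lambda_x$ in state $x$, and leaves the state unchanged. Put
\[
q=ab,\qquad \lambda=(\lambda_0,\lambda_1),\qquad \Lambda_x(t)=\int_0^t\lambda_x(u)\,du.
\]
The four random functions $a,b,\lambda_0,\lambda_1$ may depend on each other in any way. For instance, subjects may seek treatment in the periods when their risk is high, or when they benefit most. The causal reading of the model is that imposing a treatment path $y$ leaves $\lambda$ unchanged, so that outcomes occur with hazard $\lambda_{y(t)}(t)$.

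\subsection{Survival, restricted mean survival and mean frequency}
Suppose that a subject is kept in state $x$. Its probability $S^x_t$ of having no outcome by time $t$, and its restricted mean time to the first outcome, solve
\[
S^x_t=1-\int_0^tS^x_u\,d\Lambda_x(u),\qquad \mathrm{RM}^x_t=\int_0^tS^x_u\,du.
\]
The means of $S^x_t$, $\mathrm{RM}^x_t$ and $\Lambda_x(t)$ are the survival curve, restricted mean survival and mean frequency function of an ideal trial. All three come from linear systems, after adding a constant coordinate.

\subsection{Individual contrasts}
The individual relative survival $S^1_t/S^0_t$ and the life expectancy difference $\mathrm{RM}^1_t-\mathrm{RM}^0_t$ also solve linear systems. The life expectancy ratio $\mathrm{RM}^1_\T/\mathrm{RM}^0_\T$ is an analytic function of such a solution. The laws of these contrasts depend on the joint law of $\lambda_0$ and $\lambda_1$, which a parallel-group trial does not identify.

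\section{Identification}

A \emph{walk} $\gamma=(e_1,\dots,e_k)$ is a sequence of event types with $e_i^+=e_{i+1}^-$. We write $\alpha_\gamma=\prod_i\alpha_{e_i}$, and similarly for other functions indexed by event types. A \emph{cycle} is a nonempty closed walk with distinct $e_1^-,\dots,e_k^-$. Every closed walk decomposes into cycles. A \emph{component} is a maximal set of mutually reachable states. An event type is \emph{reversible} if both its ends lie in one component, and \emph{irreversible} otherwise. Death is irreversible, and a subject never returns to a component that it has left.

Let $\ell_0\ge1$ bound the lengths of the cycles, and put $\|\alpha\|=\max_e\sup_t\alpha_e(t)$. Our tail condition is
\begin{equation}\tag{T}\label{eq:T}
E\exp\big(\varepsilon\|\alpha\|^{\ell_0/2}\big)<\infty\quad\text{for some }\varepsilon>0.
\end{equation}
In the treatment model $\ell_0=2$, so \eqref{eq:T} allows gamma tails. For a cycle $\gamma$ in a component $\C$, put
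\[
Q_\gamma(t)=\alpha_\gamma(t)\,I(Y_t\in\C).
\]
The proofs of all results are in the Appendix.

\begin{theorem}\label{thm:cycle}
Under \eqref{eq:T}, the joint law of $Y$ and $Q=(Q_\gamma)$ is identified. In particular, in the treatment model under \eqref{eq:T}, the joint law of $(Y,q,\lambda_0,\lambda_1)$ is identified for every $\T>0$. So is the law of every solution of \eqref{eq:ode} that is driven by time, $\Lambda_0$ and $\Lambda_1$.
\end{theorem}

The idea is as follows. Inserting a very brief treatment episode at time $t$ into a history multiplies a subject's likelihood by $q(t)$. Inserting one that contains an outcome multiplies it by $q(t)\lambda_1(t)$. The subjects who have such episodes are selected, but repeated insertions reveal all joint moments of the selection weight and the outcome hazard. The weight can then be divided out.

\begin{remark}\label{rem:feedback}
Theorem \ref{thm:cycle} tolerates feedback. Let the hazards be $\alpha(U,y)$, where $U$ is unobserved, $y$ is the state path, and the value at $t$ depends on $y$ only before $t$. Suppose that $y\mapsto\alpha(U,y)$ is continuous from convergence in Lebesgue measure to uniform convergence, and that \eqref{eq:T} holds for $\sup_y\|\alpha(U,y)\|$. An instantaneous closed walk does not change the state path. The proof therefore applies as it stands, and identifies the joint law of $Y$ and the realized $Q$. This covers the immediate effect $\lambda_1(t)-\lambda_0(t)$ given the past, but not sustained interventions.
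\end{remark}

To see what else is identified, we rewrite the likelihood. A history $\omega$ has an initial state $\omega^-$, a final state $\omega^+$, and events $(t_1,e_1),\dots,(t_k,e_k)$. Its likelihood is
\[
L_\omega(\alpha)=\prod_i\alpha_{e_i}(t_i)\,\exp\Big(-\int_0^\T\bar\alpha_{\omega(t)}(t)\,dt\Big),
\qquad \bar\alpha_y=\sum_{e^-=y}\alpha_e .
\]
Put $\bar A_y=\sum_{e^-=y}A_e$. The next lemma is a form of Doob's transform.

\begin{lemma}\label{lem:doob}
Let $(m_e)$ be positive and continuous, and let $(w_y)$ solve
\begin{equation}\label{eq:back}
\frac{d}{dt}w_y=-\sum_{e^-=y}m_e\,w_{e^+}
\end{equation}
with positive terminal values. Then $w$ is positive, and the hazards $\alpha_e=m_ew_{e^+}/w_{e^-}$ satisfy
\begin{equation}\label{eq:lik}
L_\omega(\alpha)=\frac{w_{\omega^+}(\T)}{w_{\omega^-}(0)}\prod_im_{e_i}(t_i).
\end{equation}
Every $\alpha$ has such a representation, with
\begin{equation}\label{eq:m}
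w_y=\exp(-\bar A_y),\qquad m_e=\alpha_e\exp(\bar A_{e^+}-\bar A_{e^-}).
\end{equation}
\end{lemma}

For a reversible $e$ in a component $\C$ that the subject enters at time $u$, define
\[
R_e(t)=\frac{m_e(t)}{m_e(u)}\,I(Y_t\in\C),
\]
with $m$ from \eqref{eq:m}. Put $R_e=0$ if $\C$ is never entered. The \emph{skeleton} $\Sigma$ of $Y$ consists of $Y_0$, $Y_\T$, and the times and types of the irreversible events.

Recall that the $p$-variation of $f$ is the supremum of $(\sum_i|f(t_{i+1})-f(t_i)|^p)^{1/p}$ over partitions. For $p\ge1$ we use the condition
\begin{equation}\tag{V$_p$}\label{eq:V}
\text{the $p$-variation of each $\log\alpha_e$ is bounded by a constant.}
\end{equation}
It holds for some $p<2$ if the log-hazards are uniformly H\"older of order above $1/2$.

\begin{theorem}\label{thm:all}
Let two populations satisfy \eqref{eq:T} and \eqref{eq:V} with $p<2$. They give the same law of $Y$ if and only if they give the same law of $(\Sigma,Q,R)$.
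\end{theorem}

When there is only one component, $(Y_0,Q,R)$ determines the coefficients of an equation \eqref{eq:back} from which the subject's hazards can be computed. Only its terminal value is missing, and the equation forgets that value exponentially fast.

\begin{theorem}\label{thm:long}
\begin{enumerate}[(i)]
\item Suppose that there is one component. Let $\mu,\mu'$ satisfy \eqref{eq:T} and \eqref{eq:V} with $p<2$, and give the same law of $Y$. If $1/B\le\alpha_e\le B$ under $\mu$, then the populations can be coupled so that $Y_0=Y_0'$ and, almost surely,
\[
\big|\log\alpha_e(t)-\log\alpha'_e(t)\big|\le C\exp\{-c(\T-t)\},\qquad t\le\T-1,
\]
for all $e$. The constants $C,c>0$ depend only on $B$ and the graph.
\item Let $Y$ be observed on $[0,\infty)$. Consider the populations that satisfy \eqref{eq:T} and \eqref{eq:V} on every bounded interval, and in which each subject's hazards are bounded away from $0$ and $\infty$. If $p<2$, then the population is identified if and only if there is one component. For an irreversible $e$, not even the law of $\alpha_e$ is identified.
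\item For each $p>2$, identification in (ii) fails for two states with one transition in each direction.
\end{enumerate}
\end{theorem}

Thus, with one component, $p<2$ and the conditions of (ii), the law of every parameter \eqref{eq:ode} is identified. We leave the case $p=2$ open.

\section{Estimators}\label{sec:est}

We return to the treatment model, and observe $n$ independent histories on $[0,\T]$. Fix $s\in(0,1]$, $K>1$ and $0<q_-<q_+$. Let $\Ho(K)$ be the set of functions from $[0,\T]$ to $[1/K,K]$ with $s$-H\"older constant at most $K$. Let $\mathcal P$ consist of all populations with
\[
\lambda_0,\lambda_1\in\Ho(K),\qquad a,b\in\Ho(B),\qquad q_-\le ab\le q_+ .
\]
Here $B$ is any fixed number above a threshold that depends on $s,K,q_\pm$ and $\T$. The threshold is needed only for the lower bounds.

A \emph{monomial} is a product $\xi_1\cdots\xi_M$, where each $\xi_i$ is one of
\[
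q(t_i),\qquad q(t_i)\lambda_0(t_i),\qquad q(t_i)\lambda_1(t_i).
\]
The times may coincide. Each $\xi_i$ is the product of the hazards along a closed walk that visits both states and has length $\ell_i\in\{2,3\}$. We fix one version of this walk starting from each state. The \emph{length} of the monomial is $\sum\ell_i$. A \emph{polynomial} of length $\ell$ and \emph{mass} $N$ is an integral of monomials of length at most $\ell$, with respect to a signed measure of total variation at most $N$.

Estimating every factor at a fine time resolution would make the variance too large. We therefore allow only a few factors at a time to use fine resolutions. The \emph{cells} of level $l$ are the $2^l$ equal subintervals of $[0,\T]$.

\begin{definition}\label{def:est}
Fix an integer $L\ge0$ and a monomial with $M\ge1$ factors. Let $r\ge1$ be the smallest integer with $2^r\ge(r+1)M$. For $l=L,L-1,\dots,0$ and $i=1,\dots,M$, let the \emph{window} $I_{i,l}$ be the leftmost cell of level $l+r$ that lies in the level $l$ cell containing $t_i$ and is disjoint from the windows already chosen. Put
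\[
W_{i,l}=\frac{\ell_i!}{|I_{i,l}|^{\ell_i}}\,I(\text{the events in $I_{i,l}$ are exactly the walk of $\xi_i$}),
\]
$W_{i,-1}=0$, and
\[
V=\sum_{l_1+\dots+l_M\le L}\ \prod_{i=1}^M\big(W_{i,l_i}-W_{i,l_i-1}\big).
\]
The empty monomial has $V=1$. For a polynomial $\Phi$, the estimator $\hat\Phi_n$ is obtained by integrating $V$ over the monomials of $\Phi$ and averaging over subjects.
\end{definition}

\begin{proposition}\label{prop:poly}
The windows exist. For every $D>0$ there are $C_1,C_2$ such that, for every polynomial $\Phi$ of length $\ell\ge2$ and mass $N$, the choice $L=\lceil C_1\ell\rceil$ gives
\[
\sup_{\mathcal P}E\big|\hat\Phi_n-E\Phi(\alpha)\big|\le N\exp(-D\ell)+N\,(C_2\ell\log\ell)^{\ell/2}\,n^{-1/2}.
\]
\end{proposition}

A parameter is estimated by approximating it with a polynomial. The main step is to write $\lambda_x=(q\lambda_x)/q$ and expand $1/q$ in Chebyshev polynomials.

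\section{Performance}

Let $X$ solve \eqref{eq:ode} with the drivers $t$, $\Lambda_0$ and $\Lambda_1$, and put $g(\lambda)=\varphi(X_\T)\in\mathbb R$. We call $g$ \emph{analytic} if the solutions for $\lambda\in\Ho(K)^2$ stay in a compact set near which the vector fields are real analytic, and $\varphi$ is real analytic near the set of terminal values. We call $g$ \emph{linear} if the vector fields and $\varphi$ are linear. Define the minimax risks
\begin{align*}
\mathcal R_n^{\rm law}&=\inf_{\hat G}\sup_{\mathcal P}E\,d_W\big(\hat G,\text{law of }g(\lambda)\big),\\
\mathcal R_n^{\rm mean}&=\inf_{\hat\theta}\sup_{\mathcal P}E\big|\hat\theta-Eg(\lambda)\big|,
\end{align*}
where $d_W$ is the Wasserstein distance of order one. Put
\[
r_n=\frac{\log n}{\log\log n},\qquad
\rho=\frac{\sqrt{q_+}+\sqrt{q_-}}{\sqrt{q_+}-\sqrt{q_-}},\qquad
\kappa=\tfrac12\log\rho .
\]

\begin{theorem}\label{thm:rate}
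Let $\mathcal P$ be as in Section \ref{sec:est}, and let $g$ be analytic and nonconstant on $\Ho(K)^2$. There are $c,C>0$ such that the following hold for large $n$.
\begin{enumerate}[(i)]
\item $c/r_n\le\mathcal R_n^{\rm law}\le C/r_n$.
\item $\exp\{-(\kappa+o(1))r_n\}\le\mathcal R_n^{\rm mean}\le\exp(-c\,r_n)$.
\item If $g$ is linear, then $\mathcal R_n^{\rm mean}=\exp\{-(\kappa+o(1))r_n\}$.
\end{enumerate}
\end{theorem}

The rate in (i) is also the minimax rate for a bounded Poisson mixing distribution \cite{miao}. For the distribution of individual effects, unmeasured confounding and time variation therefore cost only a constant factor in the risk. Part (iii) applies to counterfactual survival, restricted mean survival, mean frequency and their differences between treatments. Its constant depends only on $q_+/q_-$, which measures how much the propensity to switch may vary. It does not depend on the linear parameter or on the smoothness $s$.

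\section*{Appendix: Proofs}

The constants $c,C$ may change from line to line.

\subsection*{Proof of Lemma \ref{lem:doob}}
\begin{proof}
In reversed time, \eqref{eq:back} is a linear system with nonnegative coefficients, so $w$ is positive. It gives $\bar\alpha_y=-\frac{d}{dt}\log w_y$. A stay in $y$ from $u$ to $v$ thus contributes $w_y(v)/w_y(u)$ to the likelihood. At each event time these factors cancel against $w_{e^+}/w_{e^-}$, which proves \eqref{eq:lik}. Substitution verifies \eqref{eq:m}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:cycle}}

Let $d\omega$ denote counting measure on the initial state and the walk, times Lebesgue measure on the ordered event times. Define a measure on hazards by
\[
\mu^\omega(d\alpha)=L_\omega(\alpha)\,\mu(\{\omega^-\}\times d\alpha).
\]
The joint law of $(Y,\alpha)$ is $\mu^\omega(d\alpha)\,d\omega$, so the total mass of $\mu^\omega$ is the density of $Y$.

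We also allow histories with ties, $0\le t_1\le\dots\le t_k\le\T$, where tied events keep their order. For a fixed walk, $L_\omega(\alpha)$ is continuous in the times and bounded by $\|\alpha\|^k$. By \eqref{eq:T} and dominated convergence, the total mass of $\mu^\omega$ is continuous in the times. Hence, if $\mu$ and $\mu'$ give the same law of $Y$, then $\mu^\omega$ and $\mu'^\omega$ have the same total mass for \emph{every} $\omega$, with or without ties.

Let $\mathcal Q_\omega$ be the $\sigma$-field generated by the variables $\alpha_\gamma(t)$, where $\gamma$ is a cycle in a component that $\omega$ visits at time $t$, possibly only for an instant.

\begin{lemma}\label{lem:insert}
If $\mu,\mu'$ satisfy \eqref{eq:T} and give the same law of $Y$, then $\mu^\omega=\mu'^\omega$ on $\mathcal Q_\omega$ for every $\omega$.
\end{lemma}

\begin{proof}
Take finitely many pairs $(u_i,\C_i)$ such that $\omega$ visits $\C_i$ at time $u_i$. Let $\xi$ be the vector of all $\alpha_\gamma(u_i)$ with $\gamma$ a cycle in $\C_i$. At time $u_i$, insert into $\omega$ an instantaneous closed walk $\gamma_i$ that visits every state of $\C_i$. The new history $\omega_1$ satisfies
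\begin{equation}\label{eq:insert}
\mu^{\omega_1}=\prod_i\alpha_{\gamma_i}(u_i)\,\mu^\omega .
\end{equation}
Any cycle of $\C_i$ can be inserted into $\omega_1$ at time $u_i$, any number of times. Comparing total masses, we find that $\xi$ has the same joint moments under $\mu^{\omega_1}$ and $\mu'^{\omega_1}$.

Attach independent symmetric signs to the square roots of the coordinates of $\xi$. The resulting vector also has the same moments under both measures. Its coordinates are bounded by $1+\|\alpha\|^{\ell_0/2}$, and $L_{\omega_1}$ is bounded by a power of $\|\alpha\|$. By \eqref{eq:T}, its moment generating function is finite near the origin, so the moments determine its distribution. Thus $\mu^{\omega_1}=\mu'^{\omega_1}$ on $\sigma(\xi)$.

The product in \eqref{eq:insert} is a positive function of $\xi$. Dividing by it gives $\mu^\omega=\mu'^\omega$ on $\sigma(\xi)$. The union of these $\sigma$-fields is a $\pi$-system that generates $\mathcal Q_\omega$.
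\end{proof}

Given $Y=\omega$, the process $Q$ is $\mathcal Q_\omega$-measurable. Integrating Lemma \ref{lem:insert} over $\omega$ proves the first claim of Theorem \ref{thm:cycle}. The treatment model has one component, and its cycle hazards are $q$, $\lambda_0$ and $\lambda_1$. This proves the rest. \qed

\subsection*{Proof of Theorem \ref{thm:all}}
\begin{proof}
Fix a skeleton whose event times are distinct and lie in $(0,\T)$. It divides $[0,\T]$ into segments $[u_j,u_{j+1}]$. Segment $j$ is spent in a component $\C_j$, begins in a state $x_j$ and ends in a state $y_j$. For each $y\in\C_j$, fix a walk $\pi_y$ from $x_j$ to $y$ and a walk $\pi'_y$ back to $x_j$. Both are empty if $y=x_j$. With $m$ from \eqref{eq:m}, put
\begin{equation}\label{eq:G}
G_y=\log m_{\pi'_y}=\log\alpha_{\pi'_y}+\bar A_{x_j}-\bar A_y .
\end{equation}
Since $m_\gamma=\alpha_\gamma$ for closed walks, every event type $e$ within $\C_j$ satisfies
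\begin{equation}\label{eq:beta}
m_e=\beta_e\exp(G_{e^-}-G_{e^+}),\qquad
\beta_e=\frac{\alpha_{\pi_{e^-}e\,\pi'_{e^+}}}{\alpha_{\pi_{e^-}\pi'_{e^-}}}.
\end{equation}
Here $\beta_e(t)$ is a function of the cycle hazards at time $t$.

\emph{Sufficiency.} Let $\omega$ have this skeleton, and let $\gamma_j$ be its walk within $\C_j$. The events of this walk contribute
\[
\prod_i m_{e_i}(t_i)=\exp\{-G_{y_j}(u_j)\}\ \alpha_{\gamma_j\pi'_{y_j}}(u_j)\prod_i\frac{m_{e_i}(t_i)}{m_{e_i}(u_j)}
\]
to \eqref{eq:lik}. Consequently,
\begin{equation}\label{eq:factor}
L_\omega(\alpha)\ \propto\ \prod_j\Big(\alpha_{\gamma_j\pi'_{y_j}}(u_j)\prod_{e_i\text{ within }\C_j}\frac{m_{e_i}(t_i)}{m_{e_i}(u_j)}\Big),
\end{equation}
where the omitted positive factor depends only on $\alpha$ and the skeleton. The conditional law of $Y$ given $(\Sigma,\alpha)$ is therefore a measurable function of $(\Sigma,Q,R)$. Its expectation is the law of $Y$.

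\emph{Necessity.} Let $\mu,\mu'$ give the same law of $Y$. Let $\omega_0$ be the history with our skeleton that stays in $x_j$ during segment $j$, and runs through $\pi_{y_j}$ at time $u_{j+1}$. All histories with this skeleton share one $\sigma$-field $\mathcal Q=\mathcal Q_{\omega_0}$.

Take a partition of $[0,\T]$ into intervals $[v_i,v_{i+1}]$ that refines the segments, and write $\Delta_i$ for the increment over interval $i$. Choose a state $z_i$ in the component of each interval. Modify $\omega_0$ by running through $\pi_{z_i}$ at time $v_i$, staying in $z_i$, and running through $\pi'_{z_i}$ at time $v_{i+1}$. By \eqref{eq:lik}, the new likelihood is
\[
L_{\omega_0}\prod_i\alpha_{\pi_{z_i}\pi'_{z_i}}(v_i)\exp(\Delta_iG_{z_i}).
\]
The factors $\alpha_{\pi_{z_i}\pi'_{z_i}}(v_i)$ are positive and $\mathcal Q$-measurable. Let $f\ge0$ be bounded and $\mathcal Q$-measurable. Lemma \ref{lem:insert}, applied to the new history, shows that $f\prod_i\exp(\Delta_iG_{z_i})$ has the same integral under $\mu^{\omega_0}$ and $\mu'^{\omega_0}$. Now choose the $z_i$ independently, with probabilities $\theta_{i,y}$, and average. It follows that
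\begin{equation}\label{eq:mix}
\int f\,\Pi\,d\mu^{\omega_0}=\int f\,\Pi\,d\mu'^{\omega_0},\qquad
\Pi=\prod_i\sum_y\theta_{i,y}\exp(\Delta_iG_y).
\end{equation}

Fix a coarse partition that refines the segments, and give each of its intervals $J$ a probability vector $\theta_{J,\cdot}$. Apply \eqref{eq:mix} along refinements with mesh tending to zero, using $\theta_{J,\cdot}$ within $J$. Jensen's inequality and Hoeffding's lemma give
\begin{equation}\label{eq:hoeff}
0\le\log\sum_y\theta_y\exp(d_y)-\sum_y\theta_yd_y\le\tfrac12\max_yd_y^2 .
\end{equation}
Each $G_y$ is continuous with finite $p$-variation and $p<2$, so $\sum_i(\Delta_iG_y)^2\to0$. Hence
\[
\Pi\longrightarrow\exp\Big(\sum_{J,y}\theta_{J,y}\Delta_JG_y\Big).
\]
To dominate this convergence, insert \eqref{eq:G}. The terms $\bar A_{x_j}$ cancel the exponential factor of $L_{\omega_0}$, and $\Delta_i\bar A_y\ge0$. If $\omega_0$ has $k$ events, then
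\[
L_{\omega_0}\Pi\le\|\alpha\|^k\prod_i\sum_y\theta_{i,y}\exp(\Delta_i\log\alpha_{\pi'_y})\le C\|\alpha\|^k .
\]
The last step uses \eqref{eq:hoeff} and \eqref{eq:V}, since the linear terms telescope within each $J$. We may therefore pass to the limit in \eqref{eq:mix}.

Consider the vector of increments $\Delta_JG_y$, omitting the entry states $y=x_j$, for which $G_y=0$. We have shown that its Laplace transforms under $f\mu^{\omega_0}$ and $f\mu'^{\omega_0}$ are finite and equal on a nonempty open set. Its distributions under these measures are thus equal. As $f$ and the coarse partition are arbitrary, $\mu^{\omega_0}=\mu'^{\omega_0}$ on the $\sigma$-field $\mathcal I$ generated by $\mathcal Q$ and the increments of the $G_y$ within their segments.

By \eqref{eq:beta}, the ratios $m_e(t)/m_e(u_j)$ in segment $j$ are $\mathcal I$-measurable. By \eqref{eq:factor}, so is $L_\omega/L_{\omega_0}$ for every $\omega$ with our skeleton. Thus $\mu^\omega=\mu'^\omega$ on $\mathcal I$. Integration over all histories shows that $(Y,Q,R)$ has the same law under both populations.
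\end{proof}

\subsection*{Proof of Theorem \ref{thm:long}}
\begin{proof}
(i) There is one segment, and it begins in $Y_0$. With $m,w$ from \eqref{eq:m}, put
\[
\tilde m_e(t)=m_e(t)\exp\{G_{e^+}(0)-G_{e^-}(0)\},\qquad \tilde w_y(t)=w_y(t)\exp\{-G_y(0)\}.
\]
The pair $(\tilde m,\tilde w)$ satisfies \eqref{eq:back} and represents $\alpha$. By \eqref{eq:beta}, $\tilde m_e(t)=\beta_e(0)R_e(t)$. Theorem \ref{thm:all} shows that $(Y_0,\tilde m)$ has the same law under $\mu$ and $\mu'$. Couple the populations so that this pair agrees.

Put $h_y=\tilde w'_y/\tilde w_y$, where the prime refers to $\mu'$. Then $\alpha'_e=\alpha_eh_{e^+}/h_{e^-}$, and
\[
\frac{d}{dt}h_y=(\bar\alpha_y-\bar\alpha'_y)h_y=-\sum_{e^-=y}\alpha_e(h_{e^+}-h_y).
\]
This is Kolmogorov's backward equation. Hence $h(t)=P(t,u)h(u)$ for $t\le u$, where $P$ is the transition matrix of $\alpha$. All entries of $P(t,t+1)$ are at least some $\delta\in(0,1)$ that depends only on $B$ and the graph. Thus $\max h/\min h\le1/\delta$ at time $\T-1$. As $t$ decreases, $\min h$ does not decrease and $\max h$ does not increase. Their difference shrinks by a factor of at most $1-\delta$ in each unit of time. Therefore
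\[
\frac{\max h(t)}{\min h(t)}\le1+\delta^{-1}(1-\delta)^{\T-t-2},\qquad t\le\T-1,
\]
which proves (i).

(ii) Suppose that there is one component. The definition of $\tilde m$ does not involve $\T$, so we can couple the populations with equal $(Y_0,\tilde m)$ on $[0,\infty)$. The bound in (i) was proved path by path. Apply it with the subject's own $B$, and let $\T\to\infty$. This gives $\alpha=\alpha'$.

If there are several components, there is an irreversible type $e$. Start in $e^-$, let all the hazards $\alpha^\circ$ equal one, and define $m^\circ,w^\circ$ by \eqref{eq:m}. Take a smooth nonzero $\psi$ with support in $(0,1)$ and $0\le\psi\le1/2$. Define $m^\pm$ by multiplying $m^\circ_e$ by $1\pm\psi$. Let $w^\pm$ solve \eqref{eq:back} and agree with $w^\circ$ on $[1,\infty)$, and let $\alpha^\pm$ be the resulting hazards. They are smooth, and equal one after time one.

The type $e$ occurs at most once in a history. For $\T\ge1$, \eqref{eq:lik} gives
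\[
w^\pm_{e^-}(0)L_\omega(\alpha^\pm)=\{1\pm\psi(t_e)\}L_\omega(\alpha^\circ),
\]
where $t_e$ is the time of $e$, and $\psi(t_e)=0$ if it does not occur. Integration gives $w^\pm_{e^-}(0)=1\pm\eta$ for some $\eta\in(0,1/2]$. The mixture of $\alpha^\pm$ with weights $(1\pm\eta)/2$ thus gives the same law of $Y$ as $\alpha^\circ$. Since $e$ cannot occur from $e^+$ onwards, $w^\pm_{e^+}=w^\circ_{e^+}$. Hence $\alpha_e^\pm(0)=1/(1\pm\eta)\ne1$.

(iii) Brownian motion has finite $p$-variation for $p>2$, and its $p$-variation over $[0,t]$ is continuous in $t$. Let $Z$ be a Brownian motion that starts at $1$ and is stopped when its $p$-variation reaches $1/2$, or at time one if that comes first. It is a martingale with values in $[1/2,3/2]$.

Put $m_{01}=1/Z$ and $m_{10}=Z$. For $t\ge1$, equation \eqref{eq:back} has the solution $w(t)=\exp(-t)(1,Z_1)$. Extend it backwards to $[0,1]$, and put
\[
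a=\frac{w_1}{Zw_0},\qquad b=\frac{Zw_0}{w_1}.
\]
These hazards are uniformly bounded above and below, satisfy \eqref{eq:V}, and equal one after time one. Start in state $0$, and let $\mu$ be the distribution of $(a,b)$ after weighting the law of $Z$ by $w_0(0)$.

Let $\T\ge1$, and let a history be in state $1$ on the intervals $[u_i,v_i]$, the last of which may end at $\T$. By \eqref{eq:lik}, its density is
\[
\exp(-\T)\,E\prod_i\frac{Z_{v_i}}{Z_{u_i}}=\exp(-\T),
\]
where the expectation is unweighted and we use the martingale property, starting from the last interval. This is the density of the chain with $a=b=1$. In particular, $\mu$ has mass one. However, $a$ is almost surely nonconstant on $[0,1]$, because $w$ is differentiable and $Z$ is not.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:poly}}
\begin{proof}
Consider the choice of $I_{i,l}$. The earlier windows $I_{i',l'}$ with $l'\ge l+r$ lie in the at most $M$ cells of level $l+r$ that contain some $t_{i'}$. There are fewer than $rM$ other earlier windows, and each lies in one cell of level $l+r$. Fewer than $(r+1)M\le2^r$ cells are blocked, so the choice is possible. Minimality of $r$ gives $2^r\le CM\log(2M)$. The windows depend on the times only through their cells of level $L$, so $V$ is jointly measurable.

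In the rest of the proof we condition on $(Y_0,\alpha)$. Integrate the likelihood of the prescribed walk over its ordered event times in $I_{i,l}$. By the H\"older condition,
\begin{equation}\label{eq:W}
E(W_{i,l}\mid\text{past})=\xi_i+O(2^{-sl}),\qquad E(W_{i,l}^2\mid\text{past})\le C2^{(l+r)\ell_i},
\end{equation}
where the past ends at the start of the window. The constants are uniform.

Let $\mathcal E$ be generated by the states at the endpoints of all windows. Given $\mathcal E$, the $W_{i,l}$ are independent by the Markov property. Let $\chi_{i,l}$ indicate that the states at the two ends of $I_{i,l}$ differ, and put $\chi_{i,-1}=0$. Given the past, this event has probability at most $B|I_{i,l}|$, and its complement has probability at least $\exp(-B|I_{i,l}|)$. Since $W_{i,l}\chi_{i,l}=0$, we obtain
\[
E(W_{i,l}\mid\mathcal E)=(1-\chi_{i,l})\{\xi_i+O(2^{-sl})\},
\]
and so
\[
\big|E(W_{i,l}-W_{i,l-1}\mid\mathcal E)\big|\le C(2^{-sl}+\chi_{i,l}+\chi_{i,l-1}).
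\]
A product of indicators from distinct windows has expectation at most the product of the numbers $B|I_{i,l}|\le C2^{-sl}$. It follows that
\begin{equation}\label{eq:mixed}
\Big|E\prod_i(W_{i,l_i}-W_{i,l_i-1})\Big|\le C^M2^{-s(l_1+\dots+l_M)}.
\end{equation}

The sum of these products over the whole box $\{0,\dots,L\}^M$ is $\prod_iW_{i,L}$. By \eqref{eq:W} and successive conditioning, its expectation is within $C^M2^{-sL}$ of $\prod_i\xi_i$. By \eqref{eq:mixed}, the terms that $V$ omits contribute at most
\[
C^M2^{-sL/2}\Big(\sum_{l\ge0}2^{-sl/2}\Big)^M .
\]
The bias of $V$ is thus at most $C^M2^{-sL/2}$. As $M\le\ell/2$, this is below $\exp(-D\ell)$ if $C_1$ is large.

Finally, $V$ is a signed sum of at most $2^{2M+L}$ products $\prod_iW_{i,l_i}$ with $\sum l_i\le L$. By \eqref{eq:W}, each has second moment at most $C^M2^{r\ell}8^L$. Hence $EV^2\le(C_2\ell\log\ell)^\ell$. Minkowski's inequality over the monomials and independence of the subjects complete the proof.
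\end{proof}

\subsection*{Proof of Theorem \ref{thm:rate}}
\begin{proof}
\emph{Step 1: removing the selection weight.} Put $z_0=(q_++q_-)/(q_+-q_-)$, so that $\rho=z_0+\sqrt{z_0^2-1}$. The Chebyshev polynomials $T_i$ satisfy
\[
\frac1{z_0-x}=\frac1{\sqrt{z_0^2-1}}\Big(1+2\sum_{i\ge1}\rho^{-i}T_i(x)\Big),\qquad |x|\le1 .
\]
An affine substitution gives $1/q=\sum_{i\ge0}P_i(q)$ on $[q_-,q_+]$. Here $P_i$ has degree $i$, $|P_i|\le C\rho^{-i}$ on this interval, and the absolute values of its coefficients sum to at most $C^{i+1}$.

Call $\prod_{h=1}^jv_h(t_h)$ a \emph{$j$-product} if each $v_h$ is $1$, $\lambda_0$ or $\lambda_1$. Write $v_h=qv_h\sum_{i_h}P_{i_h}(q)$, multiply out, and keep the terms with $i_1+\dots+i_j\le d$. Fix $\rho_1\in(1,\rho)$. The omitted terms sum to at most $C^j\rho_1^{-d}(1-\rho_1/\rho)^{-j}$. A $j$-product is therefore approximated by a polynomial with
\begin{equation}\label{eq:approx}
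\text{error }C^j\rho_1^{-d},\qquad\text{length }2d+3j,\qquad\text{mass }C^{d+j}.
\end{equation}

\emph{Step 2: the upper bound in (iii).} The Peano series writes a linear $g$ as $\sum_jg_j$, where $g_j$ is an integral of $j$-products against a measure of total variation at most $C^{j+1}/j!$. Keep the terms with $j\le J=\lceil d/\sqrt{\log d}\rceil$. Since $J\log J/d\to\infty$, the remainder is $o(\rho_1^{-d})$. Now \eqref{eq:approx} gives a polynomial within $C\rho_1^{-d}$ of $g$, with length $(2+o(1))d$ and mass $C^d$. Proposition \ref{prop:poly}, with $D$ large, bounds the risk of its estimator by
\[
C\rho_1^{-d}+n^{-1/2}\exp\{(1+o(1))d\log d\}.
\]
For $d=\lfloor(1-\varepsilon)r_n/2\rfloor$, the second term is at most $n^{-\varepsilon/2+o(1)}$. Letting $\varepsilon\downarrow0$ and $\rho_1\uparrow\rho$ proves the claim.

\emph{Step 3: the upper bounds in (i) and (ii).} Extend the vector fields and $\varphi$ holomorphically. By Gr\"onwall's inequality and holomorphic dependence on parameters, there are $\delta,C_0>0$ such that $g$ is holomorphic and bounded by $C_0$ on the $\delta$-neighborhood of $\Ho(K)^2$ in the complex space $L^1([0,\T];\mathbb C^2)$. Fix $k\ge1$, and put $f=(g/C_0)^k$. No constant below depends on $k$.

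Let $f_j$ be the homogeneous Taylor term of degree $j$ of $f$ at $\lambda^\circ=(1,1)$. By Cauchy's estimate and polarization, it comes from a $j$-linear form of norm at most $\delta^{-j}j^j/j!\le C^j$. Such a form on $L^1$ is integration against a kernel bounded by its norm, because the projective tensor product of $L^1$ spaces is the $L^1$ space of the product measure \cite{ryan}. Thus $f_j(\lambda-\lambda^\circ)$ is an integral of $j$-products against a real measure of total variation at most $C^j$.

The set $\Ho(K)^2$ is convex and bounded. For $\lambda\in\Ho(K)^2$, the function
\[
\phi(z)=f\{\lambda^\circ+z(\lambda-\lambda^\circ)\}
\]
is therefore holomorphic and bounded by one on a fixed open rectangle $\Omega\supset[0,1]$ that is symmetric about the real axis. Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=0$ and positive derivative there. Then $\psi$ has real coefficients, and $\zeta=\psi^{-1}(1)$ lies in $(0,1)$. The Taylor coefficients of $\phi\circ\psi$ are bounded by one, and those of $\psi^j$ by $C^j$. Truncate the series of $\phi\circ\psi$ at degree $J$, and evaluate it at $\zeta$. This gives
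\[
\Big|f(\lambda)-\sum_{j\le J}c_{J,j}f_j(\lambda-\lambda^\circ)\Big|\le C\zeta^J,\qquad|c_{J,j}|\le C^{j+1},
\]
where the $c_{J,j}$ do not depend on $\lambda$.

Apply \eqref{eq:approx} with $d$ a large multiple of $J$. We obtain a polynomial within $C\zeta^J$ of $f$, with length $CJ$ and mass $C^J$. By Proposition \ref{prop:poly}, its estimator $\hat M_k$ has risk at most $C\zeta^J+n^{-1/2}\exp(CJ\log J)$. Taking $J$ to be a small multiple of $r_n$ gives
\begin{equation}\label{eq:mom}
\sup_{k\ge1}\sup_{\mathcal P}E\big|\hat M_k-E(g/C_0)^k\big|\le\exp(-c\,r_n).
\end{equation}
The case $k=1$ gives the upper bound in (ii).

By Jackson's theorem, a $1$-Lipschitz function on $[-1,1]$ that vanishes at $0$ is within $C/k$ of a polynomial of degree $k$. The coefficients of this polynomial are at most $C^k$. As in \cite{kv}, it follows that two laws on $[-1,1]$ with moments $M_i$ and $M'_i$ are at distance
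\[
d_W\le C/k+C^k\sum_{i\le k}|M_i-M_i'|.
\]
Choose a law on $[-1,1]$ that minimizes $\sum_{i\le k}|M_i-\hat M_i|$, and rescale it by $C_0$. If $k$ is a sufficiently small multiple of $r_n$, then \eqref{eq:mom} gives the upper bound in (i).

\emph{Step 4: the lower bound in (ii) and (iii).} Since $g$ is nonconstant on a product set, it takes different values at two points that differ in only one coordinate. The class $\mathcal P$ is symmetric in the two states. We may therefore suppose that
\[
\Delta=g(\lambda_0,\lambda^+)-g(\lambda_0,\lambda^-)\ne0
\]
for some fixed $\lambda_0,\lambda^+,\lambda^-\in\Ho(K)$.

Start in state $0$. For a constant $q\in[q_-,q_+]$, define hazards $\alpha^{q,\pm}$ by Lemma \ref{lem:doob}, with
\[
m_{01}=q,\quad m_{10}=1,\quad m_{00}=\lambda_0,\quad m_{11}=\lambda^\pm,\quad w(\T)=(1,1).
\]
The outcome hazards are $\lambda_0$ and $\lambda^\pm$, and $ab=q$. The functions $w_y$ are at least one, uniformly bounded and uniformly Lipschitz. Hence $a,b\in\Ho(B)$ once $B$ exceeds a threshold as in Section \ref{sec:est}. Put $Z_\pm(q)=w_0(0)\in[1,C]$. By \eqref{eq:lik},
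\begin{equation}\label{eq:power}
Z_\pm(q)L_\omega(\alpha^{q,\pm})=q^{k(\omega)}f_\pm(\omega),
\end{equation}
where $k(\omega)$ counts the treatment starts and $f_\pm(\omega)$ is the product of the outcome hazards at the outcome times. Note that $f_+(\omega)=f_-(\omega)$ if $k(\omega)=0$. More than $d$ starts require more than $2d$ switches, which has probability at most
\[
\eta_d=(B\T)^{2d}/(2d)! .
\]

By Chebyshev's extremal property, the distance in $C[q_-,q_+]$ from the constant $1$ to the span of $q,\dots,q^d$ is $1/T_d(z_0)\ge\rho^{-d}$. The Hahn--Banach theorem gives a signed measure $\nu=\nu_1-\nu_2$, in Jordan decomposition, with total variation one and
\[
\int d\nu\ge\rho^{-d},\qquad\int q^k\,d\nu=0\quad(1\le k\le d).
\]
Define measures on hazards by
\begin{align*}
\mu_1&=\int Z_+(q)\,\delta_{\alpha^{q,+}}\,d\nu_1(q)+\int Z_-(q)\,\delta_{\alpha^{q,-}}\,d\nu_2(q),\\
\mu_2&=\int Z_+(q)\,\delta_{\alpha^{q,+}}\,d\nu_2(q)+\int Z_-(q)\,\delta_{\alpha^{q,-}}\,d\nu_1(q).
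\end{align*}
Their masses lie in $[1,C]$. By \eqref{eq:power}, the densities that they induce on histories differ by
\[
\{f_+(\omega)-f_-(\omega)\}\int q^{k(\omega)}d\nu ,
\]
which vanishes whenever $k(\omega)\le d$. The masses thus differ by $O(\eta_d)$. After normalization we have two populations in $\mathcal P$, and their laws of $Y$ are within $C\eta_d$ in total variation.

Integrating \eqref{eq:power} over histories gives, uniformly in $q$,
\[
Z_+(q)=\exp\{\Lambda_0(\T)\}+\sum_{k=1}^dc_kq^k+O(\eta_d),
\]
where the $c_k$ do not depend on $q$. The masses that $\mu_1$ and $\mu_2$ give to $\{\lambda_1=\lambda^+\}$ therefore differ by $\int Z_+\,d\nu\ge\rho^{-d}-C\eta_d$. The means of $g$ in the normalized populations then differ by at least $|\Delta|(c\rho^{-d}-C\eta_d)$.

Take $d=\lceil(1+\varepsilon)r_n/2\rceil$. Stirling's formula gives $\eta_d=n^{-1-\varepsilon+o(1)}$, while $\rho^{-d}=n^{-o(1)}$. The total variation distance between the laws of the two samples tends to zero. Le Cam's two-point bound yields $\mathcal R_n^{\rm mean}\ge c\rho^{-d}$. Let $\varepsilon\downarrow0$.

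\emph{Step 5: the lower bound in (i).} Start in state $0$, and take $a=b=\sqrt{q_-}$. Since $g$ is smooth and nonconstant on a convex set, there is an affine segment $\lambda^z$, $-1\le z\le1$, in $\Ho(K)^2$ on which $|\frac{d}{dz}g(\lambda^z)|\ge c$.

Let $z=\cos\vartheta$, where $\vartheta$ is uniform either on the points $2j\pi/(d+1)$ or on the points $(2j+1)\pi/(d+1)$, with $0\le j\le d$. The two laws of $z$ have the same first $d$ moments. Each point of the first support in $[-1/2,1/2]$ is at distance at least $c/d$ from the second support, and these points carry mass bounded away from zero. The two laws of $g(\lambda^z)$ are thus at Wasserstein distance at least $c/d$.

The likelihood $L_\omega(z)$ is entire in $z$, and $\int|L_\omega(z)|\,d\omega\le\exp\{C(1+|z|)\}$ for complex $z$. Cauchy's formula on the circle $|z|=j$ bounds the $L^1(d\omega)$ norm of its $j$th Taylor coefficient by $(C/j)^j$. The two laws of $Y$ are therefore within $\sum_{j>d}(C/j)^j$ in total variation. For $d=\lceil2r_n\rceil$ this is $o(1/n)$, and the two-point bound gives $\mathcal R_n^{\rm law}\ge c/r_n$.
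\end{proof}

\end{document}
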